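\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Two Convergence Theorems for Strategic Voting with Belief Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence of Strategic Voting with Belief Functions}
\institute{}
\maketitle

\begin{abstract}
We study iterative Plurality voting in the belief function model of Surugue and Destercke, who state convergence for decreasing masses and a Hurwicz index $\alpha>1/2$. Unrestricted improving moves can in fact cycle under these hypotheses. We prove two theorems in place of that statement, both from any initial profile and for voters with different beliefs. For the $\ell_\infty$ distance, voters who choose their highest-polling improving ballot converge in every order of play, for arbitrary nested or partitioned masses and all $\alpha\ge1/2$. For the $\ell_1$ distance, with $m$ candidates and $n\ge4m^2$ voters, an explicit schedule reaches an equilibrium within $5nm^2$ moves, provided that each index is at least $1/2$ and below a bound determined by the voter's masses. For every $\alpha<1/2$, equilibria can fail to exist.
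\end{abstract}

\section{Introduction}

In iterative voting, voters look at a poll and revise their ballots one at a time. Under Plurality with exact polls, the process converges if each mover votes for the new winner, while arbitrary better replies can cycle~\cite{acyclic}. When polls are uncertain, the main convergence results concern voters who follow a dominance relation over a neighborhood of the poll~\cite{mlr,meir} or over several nested neighborhoods~\cite{lev}.

Surugue and Destercke~\cite{sd} make this uncertainty quantitative by putting masses on the neighborhoods. A voter may then accept an implausible loss in return for a plausible gain. Their Theorem~1 states convergence for nested or partitioned decreasing masses and sufficiently pessimistic voters. Their Theorem~2 states it for nested decreasing masses and the Hurwicz criterion with $\alpha>1/2$. Their model admits both the $\ell_1$ and the $\ell_\infty$ distance, and they work with $\ell_1$. Both proofs appeal to Meir's convergence theorem~\cite{meir}. That theorem, however, restricts the choice of moves and assumes a candidate-wise distance, which $\ell_1$ is not.

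We obtain the following results.
\begin{itemize}
\item Section~\ref{sec:decision} reduces the decision rules to two integers attached to each move. In particular, nested and partitioned beliefs give the same Hurwicz decisions.
\item For $\ell_\infty$, Section~\ref{sec:inf} proves convergence from every profile and in every order of play, when each mover takes her highest-polling improving ballot. This covers the decision rules of both theorems of~\cite{sd}. It also drops the monotonicity of the masses, and allows every Hurwicz index $\alpha\ge1/2$ for partitioned as well as nested beliefs.
\item For $\ell_1$, Section~\ref{sec:one} gives a path of at most $5nm^2$ improving moves from any profile to an equilibrium. It assumes $n\ge4m^2$ and a condition linking $\alpha$ to the masses. With decreasing masses on $r$ neighborhoods, the condition holds whenever $1/2\le\alpha<r/(2r-1)$.
\item Section~\ref{sec:limits} shows, for both distances, that moves must be restricted in some way and that the bound $1/2$ cannot be lowered.
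\end{itemize}
For $\ell_1$ and voters more pessimistic than our condition allows, we do not settle whether an equilibrium can always be reached.

\section{Uncertainty Model on Polls}

We recall the model of~\cite{sd}, in a notation that keeps track of ties.

\subsection{Plurality Elections}

There are $n$ voters and a set $M$ of $m\ge3$ candidates. Each voter has a strict preference order, written $\succ$ when the voter is clear. Ties are broken lexicographically, and as in~\cite{acyclic} we include tie-breaking in the scores. A candidate $c$ with $s_c$ votes has \emph{height} $s_c+\varepsilon_c$, where the $\varepsilon_c$ are $0,1/m,\dots,(m-1)/m$ in increasing order of priority. A \emph{state} is a vector of heights, and its \emph{leader} is its highest candidate. The heights of two different candidates differ by a multiple of $1/m$ that is never an integer.

Let $e_c$ be the unit vector of $c$. In state $y$, a voter with ballot $a$ has the \emph{view} $x=y-e_a$. We write $\ell$ for the leader of the view, and set
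\[
D_c=\lfloor x_\ell-x_c\rfloor,\qquad \delta=\min_{c\ne\ell}D_c .
\]
We call $D_c$ the \emph{deficit} of $c$. A candidate $c$ \emph{contends} in a state $z$ if $z_c+1>\max_d z_d$. If the other voters produce $z$, a ballot for $c$ elects $c$ when $c$ contends, and elects the leader of $z$ otherwise.

\subsection{Belief Functions around a Poll}

For $k\ge1$ let $S_k=\{z\in x+\mathbb Z^m:\|z-x\|\le k\}$, for the $\ell_1$ or the $\ell_\infty$ norm. Adding the voter's own ballot gives the neighborhoods of~\cite{sd}. Each voter has a radius $r\ge1$ and masses $\beta_1,\dots,\beta_r\ge0$ summing to one, with $\beta_r>0$. Her belief function is \emph{nested} if its focal sets are $S_1,\dots,S_r$, and \emph{partitioned} if they are $S_1,S_2\setminus S_1,\dots,S_r\setminus S_{r-1}$. The $k$-th focal set has mass $\beta_k$. We put
\[
T(k)=\sum_{j\ge k}\beta_j,\qquad T(\infty)=0 .
\]
The radius, the masses and the kind of belief function may differ between voters.

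Let $\kappa=1$ for $\ell_1$ and $\kappa=2$ for $\ell_\infty$. Within $S_k$, the difference of two heights changes by at most $\kappa k$. So in every state of $S_k$,
\begin{equation}\label{eq:reach}
c\text{ contends}\ \Rightarrow\ D_c\le\kappa k,\qquad
c\text{ leads}\ \Rightarrow\ D_c\le\kappa k-1 .
\end{equation}

\begin{remark}
As in Section~4 of~\cite{sd}, the total number of votes may vary within $S_k$. We also adopt the convention that $S_k$ is not truncated at score zero. For nested beliefs this does not affect which outcomes are possible once $n>m(r+1)+1$. Every state of $S_r$ then has a leader with at least two votes, so resetting negative scores to zero changes no outcome and does not increase the distance to $x$.
\end{remark}

\section{Single-step Decisions}\label{sec:decision}

\subsection{The Decision Rules}

A state $z$ is a \emph{gain} for the move $a\to b$ if the voter strictly prefers the leader of $z+e_b$ to that of $z+e_a$, and a \emph{loss} if she has the opposite strict preference. Gains have utility $1$, losses $-1$, and other states $0$. The lower and upper expectations $\underline{\mathbb E}$ and $\overline{\mathbb E}$ are the mass-weighted sums of the minimum and of the maximum utility on the focal sets. The pignistic expectation $\mathbb E_{p^*}$ uses the mean utility on each focal set. Following~\cite{sd}, a move is \emph{improving}
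\begin{itemize}
\item under the \emph{pessimistic} rule if $\underline{\mathbb E}\ge0$ and $\overline{\mathbb E}>0$;
\item under the \emph{Hurwicz} rule if $\alpha\underline{\mathbb E}+(1-\alpha)\overline{\mathbb E}>0$;
\item under the \emph{mixed} rule if $\alpha\underline{\mathbb E}+(1-\alpha)\mathbb E_{p^*}>0$.
\end{itemize}
The rule and the index $\alpha\in[0,1]$ may depend on the voter.

For a given move, let $\gamma$ be the least $k\ge1$ such that $S_k$ contains a gain, and $\lambda$ the least $k\ge1$ such that $S_k$ contains a loss. Either may be infinite.

\begin{lemma}\label{lem:value}
For both distances, and for nested or partitioned beliefs, the $k$-th focal set contains a gain if and only if $k\ge\gamma$, and a loss if and only if $k\ge\lambda$. Moreover $\overline{\mathbb E}=T(\gamma)$ and $\underline{\mathbb E}=-T(\lambda)$.
\end{lemma}

\begin{proof}
Let $z\in S_k$ be a gain or a loss. As $m\ge3$, some candidate wins neither $z+e_a$ nor $z+e_b$. Lower this candidate one vote at a time. Both outcomes stay the same, while the distance to $x$ changes by at most one per step and tends to infinity. So the same outcomes occur at distance exactly $k$, which proves the first claim. The $k$-th focal set also contains $x+ke_\ell$, where only $\ell$ contends and the utility is $0$. Its maximum utility is therefore $1$ if $k\ge\gamma$ and $0$ otherwise. The minimum is treated in the same way. \qed
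\end{proof}

Call a voter \emph{cautious} if she uses the pessimistic rule, the Hurwicz rule with $\alpha\ge1/2$, or the mixed rule with $\alpha\ge1/(1+\beta_r)$.

\begin{lemma}\label{lem:cautious}
A cautious voter has the following properties.
\begin{description}
\item[(C1)] Every improving move has $\gamma\le r$ and $\gamma<\lambda$.
\item[(C2)] If a move with parameters $(\gamma,\lambda)$ is improving, so is every move with parameters $\gamma'\le\gamma$ and $\lambda'\ge\lambda$.
\end{description}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:value}, the pessimistic condition is $\gamma\le r<\lambda$, and the Hurwicz condition is $(1-\alpha)T(\gamma)>\alpha T(\lambda)$. Both properties follow because $T$ is nonincreasing. The mixed rule with $\alpha=1$ accepts no move. With $1/(1+\beta_r)\le\alpha<1$ it coincides with the pessimistic rule. Indeed, if $\lambda\le r$ its value is at most $1-\alpha-\alpha\beta_r\le0$, and if $\lambda>r$ its value is positive exactly when $\gamma\le r$. \qed
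\end{proof}

\subsection{Relations with Existing Results}

Property (C1) says that an improving move is a local dominance move at some radius. This is the observation behind the proofs in~\cite{sd}.

Meir, Lev and Rosenschein~\cite{mlr} prove convergence of local dominance from the truthful profile for one common radius, and give weaker guarantees in more general settings. Meir~\cite[Theorem~5 and Appendix~VIII]{meir} allows different radii and any initial profile, for candidate-wise distances and moves to undominated ballots. Closest to our setting, Lev et al.~\cite[Theorem~13]{lev} treat dominance over nested sets. They assume that the pairs of candidates between which a voter can be pivotal form a clique. They also assume a \emph{sharp pivot property}: if some change of ballot can decide between two candidates, so can every change that favors one over the other. Their proof again uses moves to undominated ballots.

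These results do not yield ours. A Hurwicz voter may accept only some of the dominating moves, with no guarantee that an undominated one is among them. For $\ell_1$, the pivotal pairs need not form a clique. Finally, the sharp pivot property fails for both distances: a candidate with deficit $\kappa k$ can be elected in $S_k$ by a ballot for it, but never by merely abandoning the leader.

\section{Multi-step Manipulations}

An \emph{equilibrium} is a ballot profile in which no voter has an improving move. Voters move one at a time, and the poll is updated after each move.

\subsection{Convergence for the $\ell_\infty$ Distance}\label{sec:inf}

\begin{definition}
An improving move $a\to b$ \emph{follows the poll} if $b$ is the highest candidate to which the voter has an improving move.
\end{definition}

A voter with an improving move has exactly one that follows the poll, so this restriction creates no new equilibria.

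\begin{theorem}\label{thm:inf}
Consider cautious voters with nested or partitioned beliefs for the $\ell_\infty$ distance, with arbitrary radii and masses. From any initial profile and in any order of play, every sequence of moves that follow the poll is finite. Every maximal such sequence ends in an equilibrium.
\end{theorem}

In the terminology of~\cite{acyclic}, the game is order-free acyclic. The proof rests on a classification of moves, which is established in the appendix. As in~\cite{meir}, a move $a\to b$ with $b\prec a$ is called a \emph{compromise}.

\begin{lemma}\label{lem:types}
Under the hypotheses of Theorem~\ref{thm:inf}, a move $a\to b$ that follows the poll is of at least one of three kinds:
\begin{itemize}
\item a \emph{climb}: $x_b>x_a$;
\item a \emph{flight}: $b\succ a$, and $D_w>D_b$ for every $w\prec a$;
\item a \emph{boundary move}: $b\ne\ell$, and $D_b=\delta$ is even.
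\end{itemize}
If the move is a compromise, then $D_b<D_a$ and there is a candidate $w\prec b$ with $x_w>x_a+1$. We call $w$ a \emph{witness} of the compromise.
\end{lemma}

Steps~1 and~2 below adapt Meir's idea of examining the lowest candidate in a cycle~\cite{meir}. This idea does not exclude boundary moves. Steps~3 and~4 handle them through a second extremal choice and a parity argument.

\begin{proof}[of Theorem~\ref{thm:inf}]
There are finitely many profiles, so suppose that the moves form a cycle. The \emph{floor} $p_c$ of a candidate is its least height on the cycle, and $c$ is \emph{active} if its height varies. A candidate at height $p_c+j$ holds $j$ \emph{tokens}. All states of the cycle have the same number $t\ge1$ of tokens. The view of a move is the coordinatewise minimum of the states before and after it. It is therefore at least $p$ in every coordinate, and has $t-1$ tokens.

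\smallskip\noindent\emph{Step 1: flights have witnesses.}
A voter who makes a flight from $a$ must return to $a$. So she also makes a compromise $d\to d'$ with $d\succ a\succeq d'$, and its witness $w$ satisfies $w\prec a$. In the view of the flight $a\to b$, this witness has $D_w>D_b$, and hence $x_w<x_b$.

\smallskip\noindent\emph{Step 2: the lowest floor.}
Let $v$ be the active candidate with the lowest floor, and take a move to $v$ whose view has $x_v=p_v$. It is not a climb, since its source is active. If it were a flight, Step~1 would give a witness $w$ with $p_w<p_v$. Then $w$ would be inactive, although every witness exceeds $p_v+1$ at some time. So it is a boundary move.

Let $f$ be the leader of this view and put $\theta=x_f-\delta$. Every $c\ne f$ has $p_c\le x_c<\theta$, and every active $c$ has $p_c\ge p_v>\theta-1$. Thus, throughout the cycle, a candidate $c\ne f$ is above $\theta$ if and only if it holds a token. In particular, all tokens of this view are on $f$, so $x_f=p_f+t-1$.

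The number $p_f-\theta$ is an integer. It is nonnegative, since $p_f>\theta-1$ if $f$ is active and $p_f=x_f$ otherwise. As $\delta=p_f-\theta+t-1$ is even,
\begin{equation}\label{eq:parity}
p_f\ge\theta,\qquad\text{and $t$ is odd if } p_f=\theta .
\end{equation}
Call a state \emph{simple} if at most one candidate other than $f$ holds tokens. The state after this move is simple. Let $Z$ be the set of candidates other than $f$ that hold a token in some non-simple state of the cycle.

\smallskip\noindent\emph{Step 3: every witness other than $f$ lies in $Z$, and $Z\ne\emptyset$.}
Take any compromise $d\to d'$ of the cycle (there is at least one), with view $x$ and witness $w$. The candidates $d,d',w$ are distinct, and $x_w>x_d+1>\theta$.

If $w\ne f$, then $w$ holds a token in $x$. One of $d,d'$ differs from $f$, so one of the states $x+e_d$ and $x+e_{d'}$ is not simple. Hence $w\in Z$.

If $w=f$, some $c\ne f$ holds a token in $x$. Otherwise $f$ would lead and $x_d,x_{d'}$ would both lie in $(\theta-1,\theta)$, contradicting $D_{d'}<D_d$. One of $d,d'$ differs from $c$, and neither is $f$. So again a non-simple state occurs, and $Z\ne\emptyset$.

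\smallskip\noindent\emph{Step 4: the lowest floor in $Z$.}
Let $u\in Z$ have the lowest floor. Call a state \emph{marked} if it is not simple and $u$ holds a token. Both marked and unmarked states occur, so some move $a\to b$ leads from an unmarked state to a marked one. Let $x$ now be its view.

We have $b\ne f$, and $b$ holds no token in $x$, since otherwise the earlier state would be marked too. Hence $b\in Z$ and $x_b=p_b<\theta$. As the later state is not simple, some $g\in Z\setminus\{b\}$ holds a token in $x$. If the move is a flight, its witness $w$ from Step~1 is below $\theta$. It is then different from $f$, holds no token, and lies in $Z$ by Step~3. Thus a flight requires
\begin{equation}\label{eq:flight}
p_u\le p_w=x_w<p_b\qquad\text{and}\qquad D_w>D_b .
\end{equation}
In a boundary move, every candidate except the leader is below $x_b+1$. We now exclude all three kinds of move.

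\emph{Case $b=u$.} By~\eqref{eq:flight}, the move is not a flight. Either $a\in\{f,g\}$, or $a$ and $g$ make the earlier state non-simple. So $a\in Z\cup\{f\}$ and $x_a\ge p_a>p_u$, and the move is not a climb. If it is a boundary move, then $g$ leads $x$, because $x_g\ge p_g+1>x_b+1$. But $x_b<p_g<x_f$ and $x_g-p_g$ is an integer. This gives $D_f<D_b$, contradicting $D_b=\delta$.

\emph{Case $b\ne u$.} Here $u$ holds a token in $x$. The earlier state is unmarked, hence simple, so only $f$ and $u$ can hold tokens in it. Both $a$ and the leader $\ell$ of $x$ belong to $\{f,u\}$. Since $x_a\ge\theta>x_b$, the move is not a climb.

The interval $(p_u,\theta)$ contains no point of $x_\ell+\mathbb Z$, so all candidates with heights in it have the same deficit. A candidate $w$ as in~\eqref{eq:flight} holds no token and thus differs from $u$. Both $x_w$ and $x_b$ would lie in this interval, so the move is not a flight.

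Suppose that it is a boundary move. Whichever of $f,u$ does not lead is higher than $b$, and therefore has deficit exactly $D_b$. If $f$ leads, this contradicts $x_b<\theta<x_u$. If $u$ leads, then $x_f<x_b+1<\theta+1$, which forces $x_f=p_f=\theta$. Now $t$ is odd by~\eqref{eq:parity}, and $u$ holds all $t-1$ tokens of $x$. Since $0<p_b-p_u<1$,
\[
D_b=\lfloor p_u+t-1-p_b\rfloor=t-2
\]
is odd, whereas a boundary move has even deficit.

Both cases contradict Lemma~\ref{lem:types}. \qed
\end{proof}

The proof uses only the conclusion of Lemma~\ref{lem:types} for each move. So the theorem remains true if voters change their radii, masses and cautious rules over time.

\subsection{Short Paths for the $\ell_1$ Distance}\label{sec:one}

\begin{definition}
A voter is \emph{responsive} if she uses the Hurwicz rule with
\[
\frac12\le\alpha<\min_{1\le k\le r}\frac{T(k)}{T(k)+T(k+1)} .
\]
\end{definition}

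\begin{example}
With positive masses, $\alpha=1/2$ always qualifies. With nonincreasing masses we have $T(k+1)\le(1-1/r)T(k)$, so every $\alpha\in[1/2,r/(2r-1))$ qualifies. If $\beta_{k+1}\le\eta\beta_k$ for all $k<r$, with $\eta<1$, every $\alpha\in[1/2,1/(1+\eta))$ qualifies, whatever the radius. For the masses $(0.5,0.3,0.2)$ of Examples~7 and~8 in~\cite{sd}, the range is $[1/2,2/3)$.
\end{example}

\begin{theorem}\label{thm:one}
Consider $n\ge4m^2$ responsive voters with nested or partitioned beliefs for the $\ell_1$ distance. Their radii, masses and indices may differ. From every profile, some sequence of at most $5nm^2$ improving moves reaches an equilibrium.
\end{theorem}

The \emph{front} of a view is $F=\{c:D_c\le\delta\}$. It consists of the leader and its closest challengers. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:front}
For the $\ell_1$ distance, consider a responsive voter with ballot $a$.
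\begin{enumerate}
\item[(a)] If $D_a\ge\delta+2$ and $r\ge\delta+1$, the move to her favorite in $F$ is improving.
\item[(b)] If she has an improving move, she has one to a candidate of $F$.
\item[(c)] If $a,c\in F$ and $a\to c$ is improving, then $c\succ a$.
\end{enumerate}
\end{lemma}

As in the analysis of exact polls~\cite{acyclic}, we count separately the moves that are known to go to a preferred candidate. We control the other moves through the height of the runner-up at the times when the race is close.

\begin{proof}[of Theorem~\ref{thm:one}]
Write $h>\sigma$ for the two largest heights of a state, and call the state \emph{tight} if $h-\sigma<1$. We use the following schedule.
\begin{itemize}
\item If the state is tight and some voter supports a candidate below $h-1$, move her to her favorite in her front. She has $\delta=0$ and $D_a\ge2$, so the move is improving by Lemma~\ref{lem:front}(a).
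\item Otherwise, make any improving move into the mover's front.
\end{itemize}
By Lemma~\ref{lem:front}(b), the schedule stops only at an equilibrium. A move is \emph{inner} if its source is in the mover's front, and \emph{outer} otherwise. Take any finite initial segment of the schedule, with $I$ inner and $O$ outer moves. By Lemma~\ref{lem:front}(c), a voter makes at most $m-1$ inner moves without making an outer one. Hence
\begin{equation}\label{eq:inner}
I\le(m-1)(n+O).
\end{equation}

\smallskip\noindent\emph{Step 1: between tight states.}
For a view $x$ put $q(x)=2x_\ell-\delta$. This exceeds the sum of the two largest heights of $x$ by less than one, so $0<q(x)<n+2$. Suppose that $y=x+e_c$ is not tight. Then $x$ and $y$ have the same leader. The pair $(h,\lceil h-\sigma\rceil)$ of $y$ equals $(x_\ell+1,\delta+2)$ if $c=\ell$, $(x_\ell,\delta)$ if $c\in F\setminus\{\ell\}$, and $(x_\ell,\delta+1)$ if $c\notin F$. Therefore
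\[
2h-\lceil h-\sigma\rceil=\begin{cases}q(x)&\text{if }c\in F,\\ q(x)-1&\text{if }c\notin F.\end{cases}
\]
Cut the segment into \emph{runs} at its tight states. Apply this identity to the moves entering and leaving each intermediate state of a run. All views of the run have the same leader. From one move to the next, $q$ stays constant if the later move is inner, and increases by one if it is outer. In particular, a run has at most $n+2$ outer moves.

\smallskip\noindent\emph{Step 2: from one tight state to the next.}
Consider a run from a tight state with top heights $h,\sigma$ to a tight state with second height $\sigma'$. Let $x,x'$ be its first and last views, with minimal deficits $\delta,\delta'$. Let $j$ be the number of its outer moves after the first move. By Step~1,
\begin{equation}\label{eq:run}
2(x'_\ell-x_\ell)=j+\delta'-\delta .
\end{equation}
The last move goes into the front and produces a tight state. So its destination is not $\ell$, and $\delta'\le1$. If $\delta'=0$, then $\sigma'=x'_\ell$. If $\delta'=1$, then $\ell$ still leads and $\sigma'\ge x'_\ell-1+1/m$. By~\eqref{eq:run}, $j-\delta$ has the parity of $\delta'$. In both cases we obtain
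\begin{equation}\label{eq:rise}
j\ge\delta\quad\Longrightarrow\quad\sigma'\ge x_\ell+(j-\delta)/m .
\end{equation}
There are three possibilities for the first move of the run.
\begin{itemize}
\item The mover supports the leader of the state. Then $x_\ell=\sigma$, $\delta=0$, and the move is inner. By~\eqref{eq:rise}, $\sigma'\ge\sigma+j/m$.
\item She supports another candidate, and $\delta=0$. Then $x_\ell=h\ge\sigma+1/m$, so $\sigma'\ge\sigma+(j+1)/m$.
\item She supports another candidate, and $\delta\ge1$. This candidate must be the runner-up. Thus $x_\ell=h$, $\delta=1$, and the move is inner. If $j\ge1$, then $\sigma'\ge\sigma+j/m$ by~\eqref{eq:rise}. If $j=0$, then~\eqref{eq:run} gives $\delta'=1$, and the run ends with the same leader at the same height $h$. If the runner-up is also the same, then $\sigma'=\sigma$. Otherwise we call the run \emph{exceptional}.
\end{itemize}
So a non-exceptional run raises the second height by at least $1/m$ per outer move, and never lowers it. An exceptional run has no outer move, and $\sigma'>h-1>\sigma-1$.

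\smallskip\noindent\emph{Step 3: exceptional runs are long.}
At the start of an exceptional run, no third candidate is above $h-1$, because $\delta=1$. The first rule of the schedule was not used, so no third candidate has any vote. Hence $h\ge n/2$. The new runner-up starts with no vote and ends above height $h-1$. The run therefore contains more than $n/2-2$ moves, all of them inner.

\smallskip\noindent\emph{Step 4: counting.}
Let $E$ be the number of exceptional runs. Second heights lie in $[0,n/2+1)$, and at most two runs fail to join two tight states. Steps~1 and~2 give
\[
O\le2(n+2)+m(n/2+1+E)\le2nm+mE .
\]
By Step~3 and~\eqref{eq:inner}, $E(n/2-2)\le(m-1)(n+2nm+mE)$, whence
\[
E\,\bigl(n/2-2-m(m-1)\bigr)\le2nm^2 .
\]
As $n\ge4m^2$, the factor after $E$ is at least $n/4$. Thus $E\le8m^2$ and $O\le2nm+8m^3\le4nm$. Finally $I+O\le(m-1)n+mO\le5nm^2$. This bounds every finite initial segment, so the schedule stops within that many moves. \qed
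\end{proof}

Both theorems have a consequence for voters who follow no prescribed schedule.

\begin{corollary}
Take voters as in Theorem~\ref{thm:inf} or Theorem~\ref{thm:one}. Suppose that at each step, given the past, every improving move is selected with probability at least some fixed positive number. Then an equilibrium is reached almost surely.
\end{corollary}

\begin{proof}
There are finitely many profiles, and each has a path to an equilibrium. So for some $L$, the conditional probability of stopping within the next $L$ steps is always at least a fixed positive number. \qed
\end{proof}

\subsection{The Cases of Unrestricted Moves and of Optimism}\label{sec:limits}

The next example shows that Theorems~1 and~2 of~\cite{sd} do not hold for arbitrary sequences of improving moves.

\begin{proposition}
Fix either distance and any nested or partitioned belief function shared by the voters. Improving moves can cycle with three candidates, under the pessimistic rule and under the Hurwicz and mixed rules with any $\alpha<1$.
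\end{proposition}

\begin{proof}
Take candidates $f,a,b$, where $f$ wins all ties. Voter~1 has preferences $a\succ b\succ f$, and voter~2 has $f\succ a\succ b$. The other voters give $K$ votes to each of $a,b$ and $K+\kappa r+1$ votes to $f$. Taking $K>r$ keeps all scores in $S_r$ positive.

Let voters~1 and~2 vote in $\{a,b\}$. In the view of either one, the candidate chosen by the other has deficit $\kappa r$, and contends in some state of $S_r$. The remaining member of $\{a,b\}$ has deficit $\kappa r+1$. By~\eqref{eq:reach} it never contends in $S_r$, and $f$ always leads. So voter~1 has a gain and no loss in $S_r$ when she joins voter~2. Likewise, voter~2 has a gain and no loss when she leaves voter~1. Their ballots cycle through $(a,a),(a,b),(b,b),(b,a)$. \qed
\end{proof}

Below $1/2$, no selection of moves can ensure convergence.

\begin{proposition}
For either distance, every $\alpha<1/2$, and all $n\ge1$ and $m\ge3$, there are strictly decreasing masses with which a Hurwicz voter has an improving move in every profile. An election containing this voter has no equilibrium.
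\end{proposition}

\begin{proof}
Let $a$ be her ballot and put $C=2n+4$. If she prefers some $b$ to $a$, raising both to $n+1$ votes produces a gain for $a\to b$. Otherwise choose $b,w$ with $a\succ b\succ w$. Raise $w$ to $n+2$ votes, and $b$ to $n+1$ or $n+2$ votes, so that $w$ leads and $b$ contends. Since $a$ does not contend, this is a gain for $a\to b$. In both cases some move has $\gamma\le C$.

Take $\beta_k$ proportional to $2r-k$ for $1\le k\le r$. Each mass is at most $2/r$, so $T(C)\ge1-2C/r$. For large $r$ this exceeds $\alpha/(1-\alpha)$, and the Hurwicz value of the move is at least $(1-\alpha)T(C)-\alpha>0$. \qed
\end{proof}

\section{Conclusion and Future Works}

For the $\ell_\infty$ distance and voters who follow the poll, $\alpha\ge1/2$ is exactly the range of Hurwicz indices in which convergence holds for all nested or partitioned masses. For the $\ell_1$ distance, at least $4m^2$ responsive voters can always reach an equilibrium in a number of moves that is linear in $n$ and independent of their radii.

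Two questions remain open. The first is whether an equilibrium is always reachable for $\ell_1$ when the voters are cautious but not responsive, or when $n<4m^2$. The second is whether Theorem~\ref{thm:inf} admits a schedule of polynomial length, since our proof gives no such bound.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Technical Appendix}\end{center}

\section{Proofs of the Lemmas on Moves}

\begin{proof}[of Lemma~\ref{lem:types}]
Call $c$ \emph{live} at radius $k$ if $D_c\le2k$, and \emph{strong} at radius $k$ if $D_c\le2k-1$. By~\eqref{eq:reach}, contenders in $S_k$ are live and leaders are strong. Define $z^k\in S_k$ by
\[
z^k_c=\begin{cases}x_c+D_c-k&\text{if $c$ is live},\\ x_c&\text{otherwise.}\end{cases}
\]
Its leader is $\ell$, and its contenders are exactly the live candidates. We use two further facts.
\begin{enumerate}
\item[(i)] If $c\ne w$ are strong, some state of $S_k$ has leader $w$ and contender $c$. For $w=\ell$ take $z^k$. Otherwise take $z^k+e_w$ if $z^k_c>z^k_w$, and $z^k+e_w+e_c$ if not. These states lie in $S_k$ because $c$ and $w$ are strong.
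\item[(ii)] Let $D_b\ge1$, and let $z\in S_k$ have a leader other than $b$. Lowering $z_b$ to $x_b-k$ keeps the state in $S_k$ and preserves the leader and the other contenders. Afterwards $b$ does not contend, since $x_b-k+1<x_\ell-k\le z_\ell$.
\end{enumerate}
Let $a\to b$ follow the poll. By (C1), $S_\gamma$ contains a gain and no loss. One of $a,b$ contends in the gain, so the higher of the two is live at radius $\gamma$.

\smallskip\noindent\emph{Moves that are not climbs.}
Suppose that $x_b<x_a$, so that $b\ne\ell$ and $a$ is live at radius $\gamma$. We show that $b\succ a$ and that the move is a flight or a boundary move. Three cases are immediate.
\begin{itemize}
\item If $D_b=0$, both $a$ and $b$ contend in $x$. As $x$ is not a loss, $b\succ a$. The move is a boundary move.
\item If $a=\ell$ is the only strong candidate at radius $\gamma$, then $a$ leads throughout $S_\gamma$ and the gain elects $b$. Hence $b\succ a$ and $D_b=\delta=2\gamma$. The move is a boundary move.
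\item If $a$ is the voter's worst candidate, the move is a flight.
\end{itemize}
Assume that none of these applies. A state in which some $w\prec a$ leads and $a$ is the only other contender is a loss, so $\lambda$ is finite. Put $K=\lambda-1\ge\gamma$. We claim that
\begin{equation}\label{eq:star}
\text{if $a$ contends in $z\in S_K$, then the leader $w$ of $z$ satisfies $w\succeq a$.}
\end{equation}
Indeed, suppose that $w\prec a$. If $w=b$, then $z$ is a loss. If $w\ne b$, then (ii) turns $z$ into a loss. Both contradict $K<\lambda$.

Let $c$ be the voter's favorite among the candidates that are strong at radius $K$. In a state of $S_K$ with leader $w$, the outcome of ballot $c$ is at least as good as $w$. By~\eqref{eq:star}, the outcome of ballot $a$ is at most as good as $w$. So replacing $a$ by $c$ causes no loss in $S_K$.

Some state of $S_\gamma$ has contender $a$ and a leader $w\ne a$: take $z^\gamma$ if $a\ne\ell$, and use (i) with a second strong candidate if $a=\ell$. By~\eqref{eq:star}, $c\succeq w\succ a$, so this state is a gain for $a\to c$. By (C2), $a\to c$ is improving.

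Since $a\to b$ follows the poll, $x_c\le x_b<x_a$. Thus $a$ and $b$ are strong at radius $K$. By (i) and~\eqref{eq:star}, every candidate other than $a$ that is strong at radius $K$ is preferred to $a$. Hence $b\succ a$, and every $w\prec a$ has $D_w\ge2K>D_b$. The move is a flight.

\smallskip\noindent\emph{Compromises.}
If $b\prec a$, the move is a climb by the above, so $b$ is live at radius $\gamma$. Then $a$ is not live, since otherwise $z^\gamma$ would be a loss. This gives $D_b\le2\gamma<D_a$. A gain in $S_\gamma$ must elect $b$ in place of a leader $w\prec b$. As $w$ is strong, $x_w>x_\ell-2\gamma>x_a+1$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:front}]
For a responsive voter, $\gamma\le r$ and $\gamma<\lambda$ imply
\[
(1-\alpha)T(\gamma)>\alpha T(\gamma+1)\ge\alpha T(\lambda).
\]
Together with (C1), this shows that a move is improving if and only if some $S_k$ with $1\le k\le r$ contains a gain and no loss. By~\eqref{eq:reach}, every move has $\gamma\ge\delta$, and every leader in $S_{\delta+1}$ belongs to $F$.

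Let $b$ be the voter's favorite in $F$, and fix $g\in F\setminus\{\ell\}$. In the state $z^+=x+(\delta+1)e_g$, the candidate $g$ leads, $\ell$ contends, and no candidate outside $F$ contends.

\smallskip\noindent(a) In $S_{\delta+1}$, the candidate $a$ never contends and no leader is preferred to $b$. So $a\to b$ has no loss there. A gain is given by $x+\delta e_b$ if $b\ne\ell$, and by $z^+$ if $b=\ell$.

\smallskip\noindent(b) Let $a\to c$ be improving, with $c\notin F$ and gain radius $\gamma\le r$. Suppose first that $\gamma=\delta$. Throughout $S_\delta$, the candidate $\ell$ leads and $c$ does not contend. The ballots $c$ and $\ell$ have the same outcomes there, so $a\to\ell$ is improving.

Now let $\gamma\ge\delta+1$. Then $r\ge\delta+1$, and $a\to c$ has no loss in $S_{\delta+1}$. By (a), we may assume that $D_a\le\delta+1$. If $a\ne\ell$, then in the state $x+D_ae_a$ the move $a\to c$ replaces $a$ by $\ell$. Hence $b\succeq\ell\succ a$, and this state is a gain for $a\to b$. If $a=\ell$, then in $z^+$ the move $a\to c$ replaces $a$ by $g$. Hence $b\succeq g\succ a$, and $z^+$ is a gain for $a\to b$. In both cases $\ell\succeq a$ and $b\succ a$.

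Suppose that some $z\in S_{\delta+1}$, with leader $w$, is a loss for $a\to b$. Since $b\succeq w$ and $b\succ a$, this requires that $a$ contends, that $b$ does not, and that $w\prec a$. In particular $w\ne\ell$. For $w$ to overtake $\ell$, all $\delta+1$ units of change must raise $w$ or lower $\ell$. Then $\ell$ still contends, so $b\notin\{\ell,w\}$. The heights of $b$ and $c$ are thus unchanged, and $c$, being lower than $b$, does not contend either. So $z$ is a loss for $a\to c$, a contradiction. Hence $a\to b$ is improving.

\smallskip\noindent(c) All candidates of $F$ contend in $x-\delta e_\ell$. This state lies in $S_\gamma$ and so is not a loss, which gives $c\succ a$. \qed
\end{proof}

\end{document}
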